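# An Optimal Generalized Fano Inequality and Its Converses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the difficulty of a learning problem can be certified by mutual information. We strengthen the generalized Fano inequality of Majumdar (2023) by measuring information about an auxiliary variable in place of the parameter. For finite action sets and bounded losses, the result is the best bound obtainable from data processing for Shannon information. We then prove converses that hold for every statistical model and every prior. The bound equals the Bayes risk for squared error and is within a factor of two for all Hilbertian losses. For an arbitrary metric loss, it is tight up to the logarithm of the local entropy, in both risk and sample size. These guarantees extend to the prioritized risk. We also give a problem on which the original inequality is exponentially small for every prior while ours is constant.

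## 1. Introduction

When a Fano-type inequality returns a weak lower bound, is the learning problem easy, or has the inequality missed the difficulty? Majumdar (2023) introduced the *prioritized risk* to study how prior knowledge trades off against learning performance, and bounded it through a Fano inequality for unbounded losses. That inequality subtracts all the information the data carry about the parameter, including information that is useless for choosing an action. It can therefore be nearly zero on hard problems.

We remove this defect while keeping the form of the inequality. The new lower bound has a short proof. Most of our work goes into the reverse implication: when the new bound is small, a good learner exists.

**Statement of contributions.**

- We strengthen Theorem 5.1 and Corollary 5.2 of Majumdar (2023). A duality theorem identifies the new bound as the limit of data-processing arguments for mutual information (Sec. 3).
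- We prove converses without regularity assumptions on the model (Sec. 4). The main one covers every metric loss. For any norm on $\mathbb R^D$, it loses only $O(\log D)$ in risk and sample size. Alternatively, it loses a constant factor $O(j)$ in risk and $O(jD^{2/j})$ in sample size.
- We exhibit an exponential separation from the original inequality and from later small-ball bounds, including the metaconverse of Esposito (2026). Two further examples show that our converse for general losses has the right sample-size order, and that general metrics require extra samples (Sec. 5).

## 2. Background: Bayes risk, prioritized risk and Fano's inequality

A learner $\sigma$, possibly randomized, sees $n$ independent samples $X_1^n$ from $P_\theta$ and chooses an action in $\mathcal A$. Given a loss $L:\Theta\times\mathcal A\to[0,\infty)$, let $\mathcal R(\sigma,\theta)=\mathbb E_\theta L(\theta,\sigma(X_1^n))$. For a distribution $p$ on $\Theta$ and a weight $\pi:\Theta\to(0,\infty)$, the Bayes and prioritized risks are

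$$
\mathcal B_n(p,L)=\inf_\sigma\int\mathcal R(\sigma,\theta)\,p(d\theta),\qquad
\mathcal R^{\rm prior}_n(\pi,L)=\inf_\sigma\sup_\theta\pi(\theta)\mathcal R(\sigma,\theta).
$$

All spaces are standard Borel, all functions are measurable, and logarithms are natural unless a base is shown.

Theorem 5.1 of Majumdar (2023) states that, for $\lambda>0$,

$$
\mathcal B_n(p,L)\ge\frac1\lambda\Big[-\sup_a\log\mathbb E_p\,e^{-\lambda L(\theta,a)}-I(\theta;X_1^n)\Big].\tag{1}
$$

It rests on the Donsker–Varadhan inequality $\mathbb E_Pg\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g$. We will also use the fact that $\mathrm{KL}(P\|Q)$ is the supremum of $\mathbb E_Pg-\log\mathbb E_Qe^g$ over bounded $g$.

## 3. A stronger generalized Fano inequality

### 3.1 Definition and statement

Let $\theta\sim p$. An *auxiliary pair* $(U,V)$ is generated from $\theta$ by a Markov kernel with fresh randomness. We think of $U$ as side information and of $V$ as the feature of $\theta$ under examination.

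**Definition 3.1 (Probe).** A *probe* consists of an auxiliary pair $(U,V)$, a number $\lambda>0$, a real function $\ell(u,v,a)$ that is bounded below, and a function $b\in L^1(p)$ with mean zero, such that

$$
\mathbb E[\ell(U,V,a)\mid\theta]\le L(\theta,a)+b(\theta)\quad\text{for all }\theta,a.\tag{2}
$$

Fixing a regular conditional law of $V$ given $U$, we put

$$
\rho^\star=-\sup_{u,a}\log\mathbb E\big[e^{-\lambda\ell(u,V,a)}\mid U=u\big].
$$

**Theorem 3.2 (Generalized Fano inequality with probes).** For every model, prior and loss,

$$
\mathcal B_n(p,L)\ \ge\ \mathcal F_n(p,L):=\sup_{\text{probes}}\ \frac1\lambda\Big[\rho^\star-I(V;X_1^n\mid U)\Big].
$$

Proofs not given in the text are in Appendix A. Inequality (1) is the probe with constant $U$, $V=\theta$, $\ell=L$ and $b=0$.

**Corollary 3.3 (Prioritized risk).** With the supremum taken over priors $p$ and positive functions $w$ satisfying $\mathbb E_p[w/\pi]<\infty$,

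$$
\mathcal R_n^{\rm prior}(\pi,L)\ge\mathcal F_n^{\rm prior}(\pi,L):=\sup_{p,w}\frac{\mathcal F_n(p,wL)}{\mathbb E_p[w/\pi]}.
$$

*Proof.* Every learner satisfies $\mathbb E_p[w\mathcal R(\sigma,\theta)]\le\mathbb E_p[w/\pi]\sup_\theta\pi(\theta)\mathcal R(\sigma,\theta)$. Apply Theorem 3.2 to $wL$. ∎

The choice $w=\pi$ contains Corollary 5.2 of Majumdar (2023). The next special case avoids computing $\rho^\star$.

**Corollary 3.4 (Prediction form).** Let $G_\theta$ and $Q_a$ be strictly positive distributions on a finite set, with $\mathrm{KL}(G_\theta\|Q_a)\le\lambda L(\theta,a)$ for all $\theta,a$. If $V\sim G_\theta$, then

$$
\mathcal F_n(p,L)\ge I(\theta;V\mid X_1^n)/\lambda.
$$

*Proof.* Take $U$ constant, $\lambda\ell(v,a)=\log\frac{P_V(v)}{Q_a(v)}+I(\theta;V)$ and $\lambda b(\theta)=I(\theta;V)-\mathrm{KL}(G_\theta\|P_V)$. Then (2) holds and $\rho^\star=I(\theta;V)$. Finally, $I(\theta;V)-I(V;X_1^n)=I(\theta;V\mid X_1^n)$. ∎

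### 3.2 Optimality

Let $Y$ be generated from $\theta$ by a channel. Call $Y$ *dominated* by $X_1^n$ if

$$
I(V;Y\mid U)\le I(V;X_1^n\mid U)\quad\text{for every auxiliary pair.}\tag{3}
$$

This is a conditional form of the less noisy order of Körner and Marton (1977). Every learner's action is dominated. A dominated channel, however, need not be implementable from the data.

**Theorem 3.5 (Duality).** If $\mathcal A$ is finite and $L$ is bounded, then

$$
\mathcal F_n(p,L)=\min\{\mathbb EL(\theta,Y):Y\in\mathcal A\text{ is dominated by }X_1^n\}.
$$

Thus an argument that constrains the learner only through (3) cannot exceed $\mathcal F_n$, however many auxiliary pairs it combines. For example, the rate–distortion bound uses just the pair with constant $U$ and $V=\theta$.

## 4. Converses

In the next two subsections, $T:\Theta\to\mathcal A$ is the quantity to be estimated. We assume no relation between the geometry of $\mathcal A$ and the distributions $P_\theta$.

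### 4.1 Hilbertian losses

A loss is *Hilbertian* if $L(\theta,a)=\|\Phi(T\theta)-\Phi(a)\|^2$ for a map $\Phi$ into a separable Hilbert space. Examples include squared error, squared Hellinger distance, Hamming distance and $\ell_1$ distance.

**Theorem 4.1.** If $L$ is Hilbertian and $\mathbb E_p\|\Phi(T\theta)\|^2<\infty$, then

$$
\mathcal F_n(p,L)\ge\mathbb E\big\|\Phi(T\theta)-\mathbb E[\Phi(T\theta)\mid X_1^n]\big\|^2\ge\tfrac12\mathcal B_n(p,L).
$$

For squared error on a closed convex set, $\mathcal F_n=\mathcal B_n$.

### 4.2 Arbitrary metrics

Let $(\mathcal A,d)$ be a totally bounded pseudometric space of diameter $\Delta$, and let $L(\theta,a)=d(T\theta,a)$. For $\varepsilon\ge0$, let $N(\varepsilon)$ be the supremum over $r>\varepsilon$ of the number of points at pairwise distances greater than $r$ that fit in a closed ball of radius $3r$. We call $\log N(\varepsilon)$ the *local entropy*.

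**Theorem 4.2 (Converse for every metric).** Suppose $N=N(\varepsilon)<\infty$. For integers $k,j\ge0$, put

$$
\kappa=\log^2(16N)\Big/\binom{k+j}{j}.
$$

For every model and prior,

$$
\mathcal B_{(k+1)n}(p,L)\le6\varepsilon+192\,(j+\kappa)\,\mathcal F_n(p,L).\tag{4}
$$

For every power $\gamma\ge1$,

$$
\mathcal B_{(k+1)n}(p,L^\gamma)\le(6\varepsilon)^\gamma+2(96j)^\gamma\mathcal F_n(p,L^\gamma)+16\kappa\Delta^\gamma.\tag{5}
$$

Both guarantees hold for the learner that applies $T$ to one draw from the posterior.

The proof starts from a dominated channel supplied by Theorem 3.5. It splits the unresolved information about a noisy copy of $T\theta$ into two parts. One remains after another block of samples, and the other remains after the copy is blurred through the dominated channel. Repeated splitting follows Pascal's triangle and produces the binomial coefficient.

Two choices give $\kappa\le1$:

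- Taking $k=j=\lceil2\log_2\log(16N)\rceil$ loses $O(\log\log(16N))$ in both risk and sample size.
- For fixed $j\ge1$, taking $k=\lceil j\log^{2/j}(16N)\rceil$ loses only the constant $192(j+1)$ in risk. Exchanging $j$ and $k$ makes the sample-size factor constant instead.

For a bounded subset of any $D$-dimensional normed space, comparing volumes gives $N(0)\le7^D$. We can then take $\varepsilon=0$, so (4) has no additive term. For nonparametric classes with entropy polynomial in $1/\varepsilon$, taking $\varepsilon=n^{-c}$ gives factors of order $\log n$.

### 4.3 Arbitrary bounded losses

**Theorem 4.3.** If $\mathcal A$ is finite and $0\le L\le1$, then for every $k\ge1$,

$$
\sqrt{\mathcal B_{kn}(p,L)}\le\sqrt{\mathcal F_n(p,L)}+\sqrt{I(\theta;X_1^{kn})/k}.
$$

For finite $\Theta$, a factor $O(\log|\Theta|)$ in sample size therefore suffices to match the bound to any fixed additive accuracy. Sec. 5.3 shows that this order is necessary.

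### 4.4 Implications for prioritized risk

Suppose that the $P_\theta$ have densities with respect to one $\sigma$-finite measure, $\mathcal A$ is a compact metric space, and each $L(\theta,\cdot)$ is continuous. The minimax theorem then says that the minimax risk is the supremum of the Bayes risks over finitely supported priors (Le Cam, 1986; Strasser, 1985).

**Corollary 4.4.** Under these assumptions, the following hold for every $\pi$. For a Hilbertian loss,

$$
\mathcal F^{\rm prior}_n\le\mathcal R^{\rm prior}_n\le2\mathcal F^{\rm prior}_n.
$$

For the metric loss of Theorem 4.2,

$$
\mathcal R^{\rm prior}_{(k+1)n}\le6\varepsilon\sup_\theta\pi(\theta)+192(j+\kappa)\mathcal F^{\rm prior}_n,
$$

where the first term is omitted if $\varepsilon=0$.

*Proof.* Apply the minimax theorem to $\pi L$ and reweight the prior by $\pi$. This gives $\mathcal R_n^{\rm prior}=\sup_p\mathcal B_n(p,L)/\mathbb E_p[1/\pi]$, over finitely supported $p$. Now use Theorem 4.1 or (4), and take $w=1$ in Corollary 3.3. ∎

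## 5. Examples

### 5.1 One bit of a parity

Let $\theta\in\mathbb F_2^m$. A sample is $(z,\langle z,\theta\rangle)$ with $z$ uniform, and the learner must guess $\theta_1$ under zero-one loss. The small-ball probability of a prior is $\beta=\max_ip(\theta_1=i)$.

**Proposition 5.1.** For the uniform prior, $\mathcal F_n\ge(1-2^{n-m})/4$. For every prior $p$ and every $\lambda$, the right side of (1) is at most $2^{-n}$. Moreover, for every $p$ there is a test $\phi(\theta,x_1^n)\in[0,1]$ such that

$$
\mathbb E\phi(\theta,X_1^n)\ge1-2^{-n},\qquad\mathbb E_{p\otimes Q}\,\phi\le\beta\quad\text{for every data law }Q.
$$

Consider any argument that compares the joint law with $p\otimes Q$ and uses only that success has probability at most $\beta$ under the latter. The test $\phi$ shows that it cannot certify risk above $2^{-n}$, whichever divergence it uses. Our bound is at least $1/8$ for all $n<m$.

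### 5.2 A metric that requires extra samples

**Proposition 5.2.** For each $m\ge3$, there is an estimation problem on a metric space with $2^m$ points for which, under the uniform prior,

$$
\mathcal F_1\le2,\qquad\mathcal B_1\ge\frac{m-1}{32\log_2(2m^2+1)}.
$$

On $M$ points, the gap at equal sample sizes can thus be of order $\log M/\log\log M$. This is nearly the worst case. Every $M$-point metric embeds in $\ell_1$ with distortion $O(\log M)$ (Bourgain, 1985). Since $\mathcal F_n$ is monotone in the loss, Theorem 4.1 then gives $\mathcal B_n\le O(\log M)\mathcal F_n$.

### 5.3 A loss with no triangle inequality

Let $m$ be odd, let $\theta$ be uniform on $\mathbb F_{2^m}$, and put $\chi(x)=(-1)^{\operatorname{Tr}x}$. A sample is $(w,\chi(w\theta^3))$ with $w$ uniform and nonzero. An action is a list of $n$ pairs $(z_i,s_i)$ with $z_i\ne0$ and $s_i=\pm1$. Its loss is one if $\frac1n\sum_is_i\chi(z_i\theta)<\frac14$, and zero otherwise.

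**Proposition 5.3.** For this loss, $\mathcal F_n\le e^{-n/32}$, whereas $\mathcal B_t\ge1/8$ for all $t\le m/2-5$.

Fixing a large $n$ and letting $m$ grow shows that the factor $\log|\Theta|$ following Theorem 4.3 cannot be improved.

### 5.4 Noisy or privatized samples

Suppose each sample passes independently through a channel that contracts mutual information by a factor $\eta$. Its output is dominated by a sample that is retained with probability $\eta$ and otherwise erased (Polyanskiy and Wu, 2017). By Lemma A.3, $\mathcal F_n$ for the noisy model is at least $\mathcal F_n$ for the erasure model.

Apply (4) to the erasure model with $k=j=\lceil2\log_2\log(16N)\rceil$. For every prior and every metric loss as in Sec. 4.2,

$$
\mathcal B_n^{\rm noisy}\ge\frac{\mathbb E\,\mathcal B_S^{\rm clean}-6\varepsilon}{192(k+1)},\qquad S\sim\operatorname{Binomial}((k+1)n,\eta).
$$

Any Bayes lower bound for clean data therefore transfers to noisy data, regardless of how it was proved.

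## 6. Related Work

**Generalized Fano inequalities.** Change-of-measure lower bounds close to (1) appear in Zhang (2006), and rate–distortion bounds in Nokleby et al. (2016). Xu and Raginsky (2017) condition on side information, including an independent copy of the sample. We borrow that device, although their side information may also depend on the observed data. Replacing parameters by mixtures is classical (Le Cam, 1986). Unbiased surrogate losses of the kind allowed by (2) are used for noisy labels by Natarajan et al. (2013). Theorem 3.2 combines these ideas.

**Other information measures.** X. Chen et al. (2016) and Esposito et al. (2023) obtain small-ball bounds from general divergences, and Esposito (2026) derives such bounds from a Neyman–Pearson metaconverse. F. Chen et al. (2024) unify Fano's, Assouad's and Le Cam's methods, and Bongole et al. (2026) extend their framework to bounded transforms of the loss. That framework includes mixture arguments, which also handle Sec. 5.1.

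We do not claim that $\mathcal F_n$ exceeds each of these bounds on every problem. Its advantage is the guarantee of tightness for every model and prior. To our knowledge, Theorems 3.5 and 4.2 are new.

**Comparison of channels.** The less noisy order was characterized through concavity by van Dijk (1997) and through $\chi^2$-divergence by Makur and Polyanskiy (2018). The latter result is the closest precedent for Theorem 4.1, whose factor of two is the familiar cost of posterior sampling. Theorem 4.3 uses the telescoping argument of Yang and Barron (1999). Theorem 4.2 uses colored nets, as in Assouad (1983), and the exponential mechanism of McSherry and Talwar (2007). Sec. 5.2 uses random Cayley expanders (Alon and Roichman, 1994).

## 7. Discussion and conclusions

Allowing Fano's inequality to examine an auxiliary variable makes it an approximate characterization of risk. The accuracy of the characterization depends on the loss. It is within a constant for Hilbertian losses and within the logarithm of the local entropy for metrics. For general losses, a factor $\log|\Theta|$ in sample size can be unavoidable.

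### 7.1 Future work

We have not determined whether the tradeoff in (4) is optimal for $k\ge1$. In particular, we do not know whether both factors can be universal constants. Also, our converses establish that good probes exist, but evaluating their mutual information remains specific to each problem. An efficient procedure for finding them would make the bound easier to apply.

## Appendix A. Proofs

Throughout, $Z_1,Z_2,\ldots$ are blocks of $n$ samples, independent given $\theta$, and $Z^i=(Z_1,\ldots,Z_i)$.

### A.1 Proof of Theorem 3.2

Let $Y\in\mathcal A$ be dominated, with finite expected loss. Since $Y$ and $(U,V)$ are independent given $\theta$, condition (2) yields $\mathbb E\ell(U,V,Y)\le\mathbb EL(\theta,Y)$.

Apply Donsker–Varadhan to $-\lambda\ell$, comparing $P_{UVY}$ with $P_{UY}P_{V|U}$. This gives

$$
-\lambda\mathbb E\ell(U,V,Y)\le I(V;Y\mid U)-\rho^\star.
$$

By (3), $\mathbb EL(\theta,Y)\ge\mathcal F_n$. Data processing shows that every learner's action is dominated, which proves the theorem. ∎

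### A.2 Proof of Theorem 3.5

Sec. A.1 gives one inequality. For the other, regard channels from $\Theta$ to $\mathcal A$ as a convex, weakly compact subset $\mathcal K$ of $L^2(p)^{\mathcal A}$.

For each auxiliary pair,

$$
I(V;Y\mid U)=\sup_g\mathbb Eg(U,V,Y),\tag{6}
$$

where $g$ ranges over bounded functions with $\mathbb E[e^{g(u,V,a)}\mid U=u]\le1$ for all $u,a$. Indeed, Donsker–Varadhan bounds each term by the left side. Conversely, given any bounded $g_0$, subtract $\log\mathbb E[e^{g_0(u,V,a)}\mid U=u]$. The result is admissible in (6), and by Jensen's inequality its expectation is at least the Donsker–Varadhan value of $g_0$.

The dominated channels are therefore the intersection of $\mathcal K$ with the weakly closed half-spaces

$$
\mathbb Eg(U,V,Y)\le I(V;X_1^n\mid U).
$$

This intersection contains the constant channels, so the minimum in the theorem is attained. Let $c$ be any smaller number.

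By compactness, finitely many half-spaces already exclude every channel with $\mathbb EL\le c$. Denote them by $(U_i,V_i,g_i)$, $1\le i\le m$, with finite right sides $I_i$. The set

$$
\{(\mathbb E_KL-c,\ \mathbb E_Kg_1-I_1,\ldots,\mathbb E_Kg_m-I_m):K\in\mathcal K\}
$$

is compact, convex and disjoint from the nonpositive orthant. Strict separation gives nonnegative coefficients with

$$
\min_{K\in\mathcal K}\Big\{\lambda(\mathbb E_KL-c)+\sum_iw_i(\mathbb E_Kg_i-I_i)\Big\}>0.\tag{7}
$$

After a small perturbation and a rescaling, all coefficients are positive and $\sum_iw_i=1$.

Draw $i$ with probabilities $w_i$, independently of everything else. Set $U=(i,U_i)$, $V=V_i$ and $g=g_i$. Then $I(V;X_1^n\mid U)=\sum_iw_iI_i=:I$. Define

$$
h(\theta)=\min_a\{\lambda L(\theta,a)+\mathbb E[g(U,V,a)\mid\theta]\}.
$$

Inequality (7) says that $\mathbb Eh-I>\lambda c$. The functions $\ell=(\mathbb Eh-g)/\lambda$ and $b=(\mathbb Eh-h)/\lambda$ satisfy (2), and they give $\rho^\star\ge\mathbb Eh$. Hence $\mathcal F_n>c$. ∎

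### A.3 Proof of Theorem 4.1

Fix an orthonormal basis. For $i\le m$, let $\phi_i(a)$ be the $i$th coordinate of $\Phi(a)$, clipped to $[-R,R]$. For $0<t<1/R$, define distributions on $\{1,\ldots,m\}\times\{\pm1\}$ by

$$
Q_a(i,s)=\frac{1+st\phi_i(a)}{2m},\qquad G_\theta=Q_{T\theta}.
$$

The negative entropy of a sign with mean $x$ has second derivative $1/(1-x^2)$. So for means $x,y\in[-tR,tR]$, the KL divergence lies between $(x-y)^2/2$ and $(x-y)^2/[2(1-t^2R^2)]$.

Clipping is a contraction, so Corollary 3.4 applies with $\lambda=t^2/[2m(1-t^2R^2)]$. The lower estimate on KL then gives

$$
\mathcal F_n\ge(1-t^2R^2)\sum_{i\le m}\mathbb E\operatorname{Var}(\phi_i(T\theta)\mid X_1^n).
$$

Let $t\to0$, then $R\to\infty$, and then let $m$ exhaust the basis. This proves the first inequality.

If $\hat\theta$ is an independent posterior draw, the risk of $T\hat\theta$ is twice the expected posterior variance of $\Phi(T\theta)$. This proves the second. For squared error on a closed convex set, the posterior mean is an action, so equality holds. ∎

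### A.4 Proof of Theorem 4.2

Fix $\gamma\ge1$ and $\tau>0$. Total boundedness gives a finite set $\mathcal A'\subset\mathcal A$ and a rounding map $s:\mathcal A\to\mathcal A'$ with $L^\gamma(\theta,s(a))\le L^\gamma(\theta,a)+\tau$. A probe for $\mathcal A'$ extends to $\mathcal A$ through $\ell(u,v,s(a))-\tau$, and its value drops by at most $\tau$. Theorem 3.5 therefore supplies a dominated $Y$ with

$$
\delta^\gamma:=\mathbb E\,d(T\theta,Y)^\gamma\le\mathcal F_n(p,L^\gamma)+\tau.\tag{8}
$$

**Lemma A.1 (Binomial splitting).** There is a random variable $\tilde\theta$, generated from $(\theta,Z^{k+1})$, such that $\|d(T\theta,T\tilde\theta)\|_\gamma\le2j\delta$ and the following holds. For every channel $G$ from $\mathcal A$ to a finite set, $V\sim G_{T\tilde\theta}$ satisfies

$$
I(\theta;V\mid Z^{k+1})\le\binom{k+j}{j}^{-1}\mathbb E\,\mathrm{KL}(G_{T\theta}\|G_Y).
$$

*Proof.* A *walk of level $i$* is a Markov kernel $W$ that maps $(\theta,Z^i)$ to a point $\theta^W\in\Theta$. It is also a walk of every higher level, by ignoring later blocks. With $V^W\sim G_{T\theta^W}$, put

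$$
c(W)=\|d(T\theta,T\theta^W)\|_\gamma,\qquad J_i(W)=I(\theta;V^W\mid Z^i).
$$

Given $W$, define another walk $W^+$ of level $i$ as follows. Draw $Y$ from $\theta$ with fresh randomness. Draw $\theta'$ from the conditional law of $\theta$ given $(Z^i,Y)$. Then apply $W$ to $(\theta',Z^i)$.

The triples $(\theta',Z^i,Y)$ and $(\theta,Z^i,Y)$ have the same law. The triangle inequality through $Y$ and $T\theta'$, followed by Minkowski's inequality, gives

$$
c(W^+)\le c(W)+2\delta.\tag{9}
$$

Moreover,

$$
\begin{aligned}
J_i(W^+)&\le I(Y;V^{W^+}\mid Z^i)\\
&=I(Y;V^W\mid Z^i)\\
&\le I(Z_{i+1};V^W\mid Z^i)\\
&=J_i(W)-J_{i+1}(W).
\end{aligned}\tag{10}
$$

The first line holds because $V^{W^+}$ is independent of $\theta$ given $(Z^i,Y)$. The second uses the equality of laws above. The third is (3) for the auxiliary pair $(Z^i,V^W)$. The last is the chain rule, since $V^W$ is independent of $Z_{i+1}$ given $(\theta,Z^i)$.

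We claim that every level-$i$ walk $W$ gives a list of $\binom{k+j}{j}$ walks of level $i+k$ with three properties:

- the list does not depend on $G$;
- each member has cost at most $c(W)+2j\delta$;
- the values of $J_{i+k}$ on the list sum to at most $J_i(W)$.

We use induction on $k+j$. If $k=0$ or $j=0$, take $W$ alone, noting that $J_i(W)$ is nonincreasing in $i$ by (10). Otherwise, concatenate the list for $W$ at level $i+1$ with parameters $(k-1,j)$ and the list for $W^+$ at level $i$ with parameters $(k,j-1)$. Equations (9) and (10), with Pascal's identity, prove the claim.

Apply the claim to the identity walk at level one. For $V\sim G_{T\theta}$, domination gives

$$
J_1(\mathrm{id})=I(\theta;V)-I(Z_1;V)\le I(\theta;V)-I(Y;V)=I(\theta;V\mid Y).
$$

The last quantity is at most $\mathbb E\,\mathrm{KL}(G_{T\theta}\|G_Y)$, because the conditional law of $V$ given $Y$ minimizes the expected divergence among predictions based on $Y$.

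Let $\tilde\theta$ be the output of a uniformly chosen walk from the list. The cost bound is preserved. Convexity of conditional mutual information in the channel gives the information bound. ∎

**Lemma A.2 (A channel at scale $r$).** For each $r>\varepsilon$, there is a channel $G$ from $\mathcal A$ to a finite set with these properties.

1. $\mathrm{KL}(G_a\|G_{a'})\le2\log^2(16N)\min\{1,d(a,a')^2/r^2\}$.
2. If $d(a,a')>6r$, there is an event $E$ such that $G_t(E)\ge15/16$ whenever $d(t,a)\le r$, and $G_t(E)\le1/8$ whenever $d(t,a')\le r$.

*Proof.* Take a maximal set $\mathcal N$ with pairwise distances greater than $r$. It is finite, and every point lies within $r$ of it. Color its points independently and uniformly with $16N^2$ colors.

Let $f_c(t)$ be the distance from $t$ to the points of color $c$, clipped to $[r,2r]$. For an unused color, set $f_c(t)=2r$. Put $\Lambda=2\log(16N)$. On input $t$, the channel outputs the coloring and a color drawn with probability proportional to $e^{-\Lambda f_c(t)/r}$.

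For a fixed coloring, changing the input from $a$ to $a'$ tilts the color distribution by $e^h$, where $|h|\le\Lambda\min\{1,d(a,a')/r\}$. The resulting divergence is $\log\mathbb Ee^{h-\mathbb Eh}$, which is at most $\|h\|_\infty^2/2$ by Hoeffding's lemma. Averaging over colorings proves property 1.

Some color has $f_c(t)=r$. Hence the probability of drawing a color with $f_c(t)=2r$ is at most $16N^2e^{-\Lambda}=1/16$. Outside this event, the drawn color belongs to a net point within $2r$ of $t$.

Let $\mathcal N_a$ and $\mathcal N_{a'}$ be the net points within $3r$ of $a$ and $a'$. These sets are disjoint and have at most $N$ points each. They therefore share a color with probability at most $1/16$. Let $E$ be the event that the drawn color occurs in $\mathcal N_a$. If $d(t,a)\le r$, it fails with probability at most $1/16$. If $d(t,a')\le r$, it occurs with probability at most $1/16+1/16$. ∎

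**Completion of the proof.** Write $Z=Z^{k+1}$, and let $\hat\theta$ be an independent posterior draw given $Z$. With $\tilde\theta$ from Lemma A.1, set

$$
\mu(\theta,Z)=\mathbb E[d(T\theta,T\tilde\theta)\mid\theta,Z].
$$

Jensen's inequality gives $\|\mu\|_\gamma\le2j\delta$.

Fix $r>\varepsilon$, take $G$ from Lemma A.2, and let $V\sim G_{T\tilde\theta}$. Write $H_{\theta,Z}$ and $H_Z$ for the conditional laws of $V$ given $(\theta,Z)$ and given $Z$. The two lemmas imply

$$
\mathbb E\,\mathrm{KL}(H_{\theta,Z}\|H_Z)\le2\kappa\,\mathbb E\min\{1,d(T\theta,Y)^2/r^2\}.\tag{11}
$$

Suppose that $d(T\theta,T\hat\theta)>6r$ and that both $\mu(\theta,Z)$ and $\mu(\hat\theta,Z)$ are at most $r/8$. By Markov's inequality, the walk from either point moves its target by more than $r$ with probability at most $1/8$. Property 2 then gives

$$
\|H_{\theta,Z}-H_{\hat\theta,Z}\|_{\rm TV}\ge\tfrac78\cdot\tfrac{15}{16}-\tfrac14\ge\tfrac12.
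$$

By the triangle inequality and Pinsker's inequality,

$$
\mathrm{KL}(H_{\theta,Z}\|H_Z)+\mathrm{KL}(H_{\hat\theta,Z}\|H_Z)\ge\tfrac14.
$$

The pairs $(\theta,Z)$ and $(\hat\theta,Z)$ have the same law. Applying Markov's inequality to this sum and using (11), we obtain

$$
\mathbb P\big(d(T\theta,T\hat\theta)>6r\big)\le2\,\mathbb P(8\mu>r)+16\kappa\,\mathbb E\min\{1,d(T\theta,Y)^2/r^2\}.\tag{12}
$$

The function $\mu$ is the same at every scale, because $\tilde\theta$ does not depend on $G$.

For $\gamma=1$, integrate (12) over $r>\varepsilon$, using $\int_0^\infty\min\{1,x^2/r^2\}\,dr=2x$. This yields

$$
\mathbb E\,d(T\theta,T\hat\theta)\le6\varepsilon+6(32j\delta+32\kappa\delta).
$$

For general $\gamma$, integrate against $6^\gamma\gamma r^{\gamma-1}dr$ up to $r=\Delta/6$, bounding the minimum by one. This yields

$$
\mathbb E\,d(T\theta,T\hat\theta)^\gamma\le(6\varepsilon)^\gamma+2(96j\delta)^\gamma+16\kappa\Delta^\gamma.
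$$

Use (8) and let $\tau\to0$ to obtain (4) and (5). ∎

### A.5 Proof of Theorem 4.3

Take a minimizing $Y$ in Theorem 3.5. The numbers

$$
a_i=I(\theta;Y\mid Z^i)=I(\theta;Y)-I(Z^i;Y)
$$

are nonincreasing. Domination with $(U,V)=(Z^i,\theta)$ gives $a_i\le I(\theta;Z_{i+1}\mid Z^i)$. Summing over $0\le i<k$ gives $ka_k\le I(\theta;Z^k)$.

Let the learner draw $\hat Y$ from the conditional law of $Y$ given $Z^k$. The laws $P$ of $(\theta,Z^k,Y)$ and $Q$ of $(\theta,Z^k,\hat Y)$ satisfy $\mathrm{KL}(P\|Q)=a_k$. Since $0\le L\le1$, the triangle inequality in $L^2$ gives

$$
\sqrt{\mathbb E_QL}-\sqrt{\mathbb E_PL}\le\Big(\int(\sqrt{dP}-\sqrt{dQ})^2\Big)^{1/2}\le\sqrt{a_k}.\qquad∎
$$

### A.6 Proofs for the examples

We first recall two known facts about the less noisy order (see Makur and Polyanskiy, 2018).

**Lemma A.3.**

1. If one draw $Y$ is dominated by one draw $X$, then $n$ conditionally independent draws of $Y$ are dominated by $n$ such draws of $X$.
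2. For finite spaces, suppose $\operatorname{Var}\mathbb E[f(\theta)\mid Y]\le\operatorname{Var}\mathbb E[f(\theta)\mid X]$ for every prior $q$ and every $f$. Then $Y$ is dominated by $X$.

*Proof.* For the first statement, replace the draws one at a time. At each step, use the chain rule and include the other draws in $U$.

For the second, let $D(q)=I_q(\theta;X)-I_q(\theta;Y)$. At an interior point, its second derivative along $q(1+tf)$, with $\mathbb E_qf=0$, is $\operatorname{Var}\mathbb E[f\mid Y]-\operatorname{Var}\mathbb E[f\mid X]\le0$. By continuity, $D$ is concave on the whole simplex. Hence

$$
I(V;X\mid U)-I(V;Y\mid U)=\mathbb E\big[D(P_{\theta|U})-D(P_{\theta|U,V})\big]\ge0.\qquad∎
$$

**Proof of Proposition 5.1.** Under the uniform prior, $\theta_1$ remains a fair bit unless the first coordinate vector lies in the span of the observed $z$'s. That event has probability at most $2^{n-m}$. Theorem 4.1 gives the first claim.

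Now fix any $p$. For a data set $x$, let $s_i(x)$ be the prior mass of the parameters that are consistent with $x$ and have $\theta_1=i$. Put $s=s_0+s_1$. Define $\phi(\theta,x)=\min\{1,\beta/s(x)\}$ on consistent pairs, with value one if $s(x)=0$, and $\phi=0$ otherwise. For each $x$, its $p$-average is at most $\beta$.

We have $(s-\beta)_+\le4s_0s_1$. Indeed, if $s>\beta\ge1/2$, then $\max_is_i>1/4$, while $\max_is_i\le\beta$ gives $s-\beta\le\min_is_i$.

Two distinct parameters give the same $n$ labels with probability $2^{-n}$. Summing over label vectors $y$, we get

$$
1-\mathbb E\phi=\mathbb E_z\sum_y(s-\beta)_+\le4\,p(\theta_1=0)\,p(\theta_1=1)\,2^{-n}\le2^{-n}.
$$

Finally, apply Donsker–Varadhan to $-\lambda(1-\phi)$, comparing the joint law with the product of its marginals. Convexity gives $e^{-\lambda(1-\phi)}\le\phi+(1-\phi)e^{-\lambda}$, so

$$
-\log\big(\beta+(1-\beta)e^{-\lambda}\big)-I(\theta;X_1^n)\le\lambda2^{-n}.
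$$

The left side is the bracket in (1). ∎

**Proof of Proposition 5.2.** Let $\Theta=\mathcal A=\mathbb F_2^m$ and $M=2^m$. There is a multiset $S$ of $2m^2$ vectors on which every nontrivial character has average at most $m^{-1/2}$ in absolute value. Indeed, by Hoeffding's inequality a random multiset fails with probability at most $2^{m+1}e^{-m}<1$.

Let $d$ be the distance in the Cayley graph of $S$. Since $S$ spans the space, the diameter is at most $m$. The operator $Ag(\theta)=\mathbb E_{s\in S}\,g(\theta+s)$ satisfies $\operatorname{Var}_u(Ag)\le\operatorname{Var}_u(g)/m$, where $u$ is uniform.

With probability $7/8$, the observation $X$ reveals $\theta$. Otherwise it lists $\theta$ and an independent uniform point in random order. At most half the space lies within distance $r_0=(m-1)/\log_2(2m^2+1)$ of a given point, so the two listed points have expected distance at least $r_0/2$. Under the uniform prior they are equally likely to be $\theta$. Hence $\mathcal B_1\ge r_0/32$.

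Let $Y$ be uniform with probability $1/m$, and otherwise a random neighbor of $\theta$. Its risk is at most $2$. By Sec. A.1, it remains to show that $Y$ is dominated.

Fix a prior $q$ and functions $f,g$, and put $c=\mathbb E_ug$. Reading $0/0$ as zero,

$$
\begin{aligned}
\mathbb E\operatorname{Var}(f\mid X)
&=\frac1{16M}\sum_{s\ne t}\frac{q_sq_t}{q_s+q_t}(f(s)-f(t))^2\\
&\le\frac14\sum_s\min\{q_s,1/M\}(f(s)-c)^2\\
&\le\frac12\Big[\mathbb E_q(f-Ag)^2+\frac{\operatorname{Var}_u(g)}m\Big]\\
&\le\mathbb E(f(\theta)-g(Y))^2.
\end{aligned}
$$

The second line uses $(x+y)^2\le2x^2+2y^2$ and $\frac1M\sum_t\min\{q_s,q_t\}\le\min\{q_s,1/M\}$. The third splits $f-c$ into $f-Ag$ and $Ag-c$. For the fourth, the neighbor branch of $Y$ contributes at least $(1-1/m)\mathbb E_q(f-Ag)^2$, and the uniform branch contributes at least $\operatorname{Var}_u(g)/m$.

Take $g(Y)=\mathbb E[f\mid Y]$. The law of total variance and Lemma A.3 finish the proof. ∎

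**Proof of Proposition 5.3.** Let $Y=(z,\xi\chi(z\theta))$, where $z$ is uniform and nonzero and $\xi$ is an independent sign with mean $1/2$. Fix a prior $q$ and a function $f$ with $\mathbb E_qf=0$. Direct calculation gives

$$
\operatorname{Var}\mathbb E[f\mid Y]=\mathbb E_z\frac{(\mathbb E_qf\chi(z\theta))^2}{4-(\mathbb E_q\chi(z\theta))^2}\le\mathbb E_z(\mathbb E_qf\chi(z\theta))^2.
$$

By Cauchy–Schwarz,

$$
\operatorname{Var}\mathbb E[f\mid X]\ge\mathbb E_w(\mathbb E_qf\chi(w\theta^3))^2.
$$

Cubing is a bijection because $m$ is odd. Parseval's identity therefore shows that the last expressions in the two displays both equal $\frac{2^m}{2^m-1}\sum_\theta q_\theta^2f(\theta)^2$.

By Lemma A.3, $n$ draws of $Y$ are dominated by $X_1^n$. They form an action with expected loss at most $e^{-n/32}$, by Hoeffding's inequality. Sec. A.1 then bounds $\mathcal F_n$.

For the Bayes risk, we use the Weil bound (Carlitz and Uchiyama, 1957): for $w\ne0$ and uniform $\theta$,

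$$
|\mathbb E\chi(w\theta^3+z\theta)|\le2^{1-m/2}.
$$

If $w=0$ and $z\ne0$, this expectation is zero.

Condition on the learner's randomness and on the $t$ observed values of $w$. The indicator of each label pattern is an average of signed functions $\chi(w'\theta^3)$. Its correlation with any $\chi(z\theta)$, $z\ne0$, is thus at most $2^{1-m/2}$ in absolute value.

Summing over the $2^t$ patterns, the score $C=\frac1n\sum_is_i\chi(z_i\theta)$ satisfies $\mathbb EC\le2^{t+1-m/2}\le1/16$. Since $C\ge-1$, we also have $\mathbb EC\ge\frac14-\frac54\mathbb P(C<\frac14)$. Therefore $\mathbb P(C<\frac14)\ge3/20>1/8$. ∎
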